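# Two Local Indices Are Enough: Optimal Bandit Regret from the Parity of the Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Gore and Kalyanakrishnan (2026) proved that polylogarithmic regret is impossible if each arm posts one index, computed from its own rewards and frozen until its next pull. We show that this impossibility ends at two indices. The aggregator maximises the first index in odd rounds and the second in even rounds. We construct a deterministic pair of frozen local indices that knows neither the number of arms $K$ nor the horizon $T$. For all reward distributions on $[0,1]$, it attains the optimal constant in front of $\log T$, the minimax bound $O(\sqrt{KT})$, and the finite-time bound of UCB. We also prove that a single frozen index, with ties broken in a fixed order, cannot have the last two guarantees together even when it is tuned to $K$ and $T$.

## 1 Introduction

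In a multi-armed bandit problem, an agent pulls one arm in each round and learns only the reward of that arm. An index algorithm makes this choice by comparing numbers attached to the arms. We ask how little these numbers need to know.

**The Bandit Instance.** An instance $\nu$ has $K\ge2$ arms. Arm $a$ has a reward distribution $\nu_a$ on $[0,1]$ with mean $\mu_a$. We write $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. The rewards of each arm are presampled on an i.i.d. tape, independently across arms.

**The Algorithm.** Let $N_a(T)$ count the pulls of arm $a$ in rounds $1,\dots,T$. The regret is $R_T=\sum_a\Delta_a\,\mathbb E N_a(T)$. Put
$$\mathcal K_{\inf}(\nu_a,\mu)=\inf\{\mathrm{KL}(\nu_a,\nu'):\ \nu'\text{ is a distribution on }[0,1]\text{ with mean}>\mu\}.$$
We use three standard criteria. Throughout, $C$ is a universal constant whose value may change from line to line.

- *Asymptotic optimality:* $\limsup_T \mathbb E N_a(T)/\log T\le 1/\mathcal K_{\inf}(\nu_a,\mu^*)$ for every suboptimal arm. No uniformly good algorithm has a smaller constant (Lai and Robbins, 1985; Burnetas and Katehakis, 1996).
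- *Minimax optimality:* $R_T\le C\sqrt{KT}$. This order is the best possible for $T\ge K$ (Auer et al., 2002).
- *The sub-UCB property* (Lattimore, 2018): $R_T\le C\sum_{a:\Delta_a>0}\log(2T)/\Delta_a$.

### 1.1 Algorithm Classes

In the class $\mathcal L_{\rm Async}$ of Gore and Kalyanakrishnan, an arm computes its index from its label, its own rewards and private randomness. It does so initially and after each of its pulls. An aggregator pulls the arm with the largest index. They prove that every such algorithm has an instance on which $R_T$ is not $O((\log T)^c)$ for any $c$. They identify two ways out: reading the global clock, and resampling every index in every round. We study a third.

**Definition 1 (Alternating Local Index Algorithms, $\mathcal L_{\rm Alt}$).** Each arm posts two real numbers $I^{\rm odd}$ and $I^{\rm even}$, which are deterministic functions of its own reward sequence. The aggregator pulls a maximiser of $I^{\rm odd}$ in rounds $1,3,5,\dots$ and a maximiser of $I^{\rm even}$ in rounds $2,4,6,\dots$. Ties are broken arbitrarily.

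An idle arm is never contacted, and the aggregator's clock has one bit. Equivalently, each arm has a single index that depends on its own rewards and on $t\bmod 2$.

### 1.2 Our Results

**$\mathcal L_{\rm Alt}$ algorithms can be optimal.** One explicit pair of indices, the same for all arms and instances, meets all three criteria (Theorem 1). Hence two is exactly the number of frozen local indices needed for optimal regret.

**Tuning does not replace the second index.** A sub-UCB algorithm in $\mathcal L_{\rm Async}$ with a fixed tie-breaking order has worst-case regret $\Omega(\sqrt{KT\log K})$ at $T=K^3$, even if it is given $K$ and $T$ (Theorem 2).

**A Unified View.** An idle arm does not have to measure how long it has waited. It can post an upper confidence bound together with the confidence level of that bound. The arms being pulled keep time with their own counts, and occasionally give way to any arm whose confidence level is low. One ordering of the arms compares the bounds, and the other compares the levels.

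## 2 Related Work

The closest work is Gore and Kalyanakrishnan (2026). Besides their impossibility theorem, they show that Thompson Sampling keeps logarithmic regret on Bernoulli instances if an arm with $n$ pulls draws $\omega(n)$ fresh bits in every round. We replace these draws by one shared, predictable bit.

Our confidence bounds come from algorithms that use more information. MOSS (Audibert and Bubeck, 2009) is minimax optimal and uses $T/K$. KL-UCB-Switch (Garivier et al., 2022) is also asymptotically optimal on $[0,1]$, and its anytime version uses $t/K$. We borrow its idea of combining a Hoeffding bound with an empirical likelihood bound. Our second index orders waiting arms much as IMED (Honda and Takemura, 2015) does, but without access to the best empirical mean.

Ada-UCB (Lattimore, 2018) meets the Gaussian versions of all three criteria, using the horizon and the pull counts of all arms. Lattimore also gives an instance on which MOSS is not sub-UCB. Theorem 2 adapts that instance to arbitrary frozen indices. Qin, Jun and Zhang (2025) survey the criteria and meet them for exponential families, up to a factor $\sqrt{\log K}$ in the minimax bound. Thompson Sampling with Gaussian priors provably loses that factor (Agrawal and Goyal, 2017).

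Two indices per arm also appear in Bayesian bandits with switching costs (Asawa and Teneketzis, 1996), where they serve a different purpose.

## 3 Alternating Local Algorithms

### 3.1 The Two Indices

Each arm divides its own pulls into *sweeps* $i=1,2,\dots$. Sweep $i$ consists of the *steps* $(i,i),(i,i-1),\dots,(i,1)$, in this order, and each step takes two pulls. Thus $m_i=i(i-1)$ pulls precede sweep $i$.

An arm *rests* at a step while it awaits the first pull of that step. It *calls* between the first pull and the second. Its step and status are determined by its pull count. Step $(i,j)$ has
$$\text{depth } d(i,j)=i\,e^{j^3/2},\qquad \text{rank } r(j)=\text{the largest power of two dividing } j .$$

For $i\ge2$, let $X_1,\dots,X_{m_i}$ be the arm's first $m_i$ rewards, with average $\hat\mu_i$. Let $\Lambda_i$ be the set of fractions in $[0,1)$ with denominator at most $i$, so $|\Lambda_i|\le i^2$. For $v\in[0,1)$ put
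$$W_i(v)=\max_{\lambda\in\Lambda_i}\sum_{s\le m_i}\log\Big(1-\lambda+\lambda\frac{1-X_s}{1-v}\Big).$$
This is nondecreasing in $v$, and $W_i(0)\le0$. Define two upper confidence bounds,
$$H(i,j)=\hat\mu_i+\frac{6j^{3/2}}{i},\qquad U(i,j)=\sup\{v\in[0,1):W_i(v)\le j^3+7\log i\}.$$
Let $V(i,j)=\min\{H(i,j),U(i,j)\}$ and $V(1,1)=1$. Then $0\le V\le1$. A subscript on $V$ names the arm.

**Definition 2 (Sweep indices).** An arm at step $(i,j)$ posts:

| Status | $I^{\rm odd}$ | $I^{\rm even}$ |
|---|---|---|
| resting | $V(i,j)$ | $-d(i,j)$ |
| calling | $1+r(j)$ | $-r(j)$ |

Within a sweep, the bound $V$ falls as $j$ falls. A poor arm therefore stops at the deepest step whose bound is too low to win an odd round. It then waits for a call whose rank is at least that depth.

### 3.2 Pathwise Accounting

**Lemma 1 (Two ways to leave rest).** Exactly one arm is calling after each odd round. Every pull of a resting arm is one of the following.

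- A *promotion*. The round is odd, all arms are resting, and the pulled arm has the largest $V$.
- A *wake-up*. The round is even, and the pulled arm has the least depth among resting arms. This depth is at most the caller's rank.

*Proof.* Initially no arm calls, and each pull changes the number of callers by one. If no arm calls before an odd round, one calls after it. If two call, one of them is pulled, since $1+r\ge2>V$, and again one remains. The next even round leaves zero or two callers, which completes the induction. The two descriptions now follow from Definition 2. ∎

Fix a horizon $T$ and let $J=\lceil(\log 2T)^{1/3}\rceil$. Let $S_a$ be the number of sweeps in which arm $a$ has had a pull by round $T$. For $S\ge1$ we have $S(S-1)+1\ge S(S+1)/2$, so
$$S_a(S_a+1)/2\le N_a(T)\le S_a(S_a+1).\tag{1}$$

**Lemma 2 (Deep wake-ups are rare).** For every $x>0$, at most $T/x$ wake-ups in the first $T$ rounds have depth at least $x$. No wake-up in these rounds occurs at a step with $j\ge J$.

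*Proof.* After a wake-up two arms are calling, and the next round ends a call of the larger rank. That rank is at least the depth of the wake-up. Distinct wake-ups end distinct calls, all of which began by round $T$.

Sweep $i$ has at most $i/x$ steps of rank at least $x$. By (1), arm $a$ begins at most $N_a(T)/x$ such calls. Summing over arms gives the first claim.

Each call begun by arm $a$ has rank at most $S_a<\sqrt{2T}$. A step with $j\ge J$ has depth at least $\sqrt{2T}$. This gives the second claim. ∎

For an integer $\sigma\ge1$, the number of steps of depth below $\sigma$ is at most $\sigma\sum_{j\ge1}e^{-j^3/2}<\sigma$. Hence
$$\text{each arm has at most }\sigma-1\text{ steps of depth below }\sigma.\tag{2}$$

We next bound the damage done while an optimal arm underestimates itself. For an optimal arm $b$ and $\epsilon\in(0,1]$, let
$$D_b(\epsilon)=\sup\{d(i,j):V_b(i,j)<\mu^*-\epsilon\},\qquad\sup\emptyset=0.$$
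The supremum ranges over the whole tape. Let $\sigma(\epsilon)$ be the least of $1,2,4,\dots$ that exceeds $\min_bD_b(\epsilon)$, where $b$ ranges over the optimal arms. Lemma 4 shows that it is almost surely finite. We *charge* a wake-up in round $t<T$ to the arm pulled in round $t+1$.

**Lemma 3 (Sweep decomposition).** Let $a$ be suboptimal and $\sigma=\sigma(\epsilon)$. Let $w_a$ count the wake-ups of depth below $\sigma$ that are charged to $a$. There is a set $\Phi_a$ of sweeps completed by $a$ within $T$ rounds such that:

(a) in each sweep of $\Phi_a$, every step with $V_a<\mu^*-\epsilon$ begins with a wake-up;

(b) $S_a\le|\Phi_a|+3\sigma+2\sqrt{\sigma w_a}$.

*Proof.* Let $b$ be an optimal arm that minimises $D_b(\epsilon)$. A *stall* is a maximal interval of rounds at the start of which $b$ rests at one fixed step of depth below $\sigma$. By (2) there are fewer than $\sigma$ stalls. Let $\Phi_a$ consist of the completed sweeps of $a$ with no pull in a stall.

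If $a$ is promoted with $V_a<\mu^*-\epsilon$, then $b$ is resting with $V_b\le V_a$. The depth of $b$ is then below $\sigma$, so the round lies in a stall. This proves (a).

For (b), we count the sweeps outside $\Phi_a$. At most one is incomplete, and at most $\sigma-1$ have $i<\sigma$. For each stall, at most two sweeps have pulls both inside and outside it. These cases cover at most $3\sigma$ sweeps. Each remaining sweep is complete, has $i\ge\sigma$, and lies within one stall. Let $n$ be their number.

Such a sweep contains $\lfloor i/\sigma\rfloor\ge i/(2\sigma)$ calls of rank at least $\sigma$. None of these calls can end in an even round, because $b$ has the larger even index. So each ends in an odd round with two callers, and the preceding round was a wake-up.

That preceding round lies in the stall, since the call began in the stall. The depth of the wake-up is thus at most that of $b$, which is below $\sigma$. The wake-up is charged to $a$. The $n$ sweeps have distinct values of $i$, so $w_a\ge(1+\dots+n)/(2\sigma)\ge n^2/(4\sigma)$. ∎

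### 3.3 Regret Bounds

We use three published facts.

- *Hoeffding's maximal inequality* (1963). For i.i.d. variables in $[0,1]$ with mean $\mu$ and for $x>0$, $\mathbb P(\exists m\le n:\sum_{s\le m}(\mu-X_s)\ge x)\le e^{-2x^2/n}$. The same bound holds for upward deviations.
- *Harris's inequality* (1960). For increasing events of independent real random variables, the probability of the intersection is at least the product of the probabilities.
- *The dual formula* (Honda and Takemura, 2010; see also Garivier et al., 2022). For $0<\mu<1$,
$$\mathcal K_{\inf}(\nu_a,\mu)=\max_{0\le\lambda\le1}\mathbb E_{X\sim\nu_a}\log\Big(1-\lambda+\lambda\frac{1-X}{1-\mu}\Big).\tag{3}$$

**Lemma 4 (Underestimation is shallow).** Let $K_0$ be the number of optimal arms. For every $\epsilon\in(0,1]$ and every nonempty finite $\mathcal E\subset(0,1]$:

(a) $\mathbb E\,\sigma(\epsilon)^2\le C/\epsilon^2$;

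(b) $\mathbb E\max_{\epsilon\in\mathcal E}(\epsilon\,\sigma(\epsilon))^2\le C|\mathcal E|^{1/3}$;

(c) $K_0\,\mathbb E[\sigma(\epsilon)(\sigma(\epsilon)-1)]\le C/\epsilon^2$.

*Proof.* Fix an optimal arm $b$. Let $D^U$ be the supremum of the depths at which $U<\mu^*$. Let $D^H_\epsilon$ be the supremum of those at which $H<\mu^*-\epsilon$. Then $D_b(\epsilon)\le\max\{D^U,D^H_\epsilon\}$.

If $\mu^*=1$, then $U=1$ almost surely. Otherwise each factor $1-\lambda+\lambda(1-X_s)/(1-\mu^*)$ is nonnegative with mean one. Markov's inequality and a union bound over $\Lambda_i$ give $\mathbb P(U(i,j)<\mu^*)\le i^{-5}e^{-j^3}$. Therefore
$$\mathbb E(D^U)^2\le\sum_{i\ge2}\sum_{j\le i}i^{-3}<1.\tag{4}$$

For $k,j\ge1$, let $B_{k,j}$ be the event that
$$\sum_{s\le m}(\mu^*-X_s)\ge 4^k\epsilon/2+3\cdot2^kj^{3/2}\quad\text{for some }m\le4^{k+1}.$$
If $2^k\le i<2^{k+1}$ and $H(i,j)<\mu^*-\epsilon$, then $B_{k,j}$ occurs, and the step has depth at most $2^{k+1}e^{j^3/2}$. By Hoeffding's maximal inequality,
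$$\mathbb P(B_{k,j})\le p_{k,j}:=\exp(-4^k\epsilon^2/8-4j^3).$$
Hence
$$\mathbb E(D^H_\epsilon)^6\le\sum_{k,j}2^{6(k+1)}e^{3j^3}p_{k,j}\le C\epsilon^{-6}.\tag{5}$$
Since $\sigma(\epsilon)\le\max\{1,2D^U,2D^H_\epsilon\}$, part (a) follows. So does (b), because Jensen's inequality gives
$$\mathbb E\max_{\epsilon\in\mathcal E}(\epsilon D^H_\epsilon)^2\le\Big(\sum_{\epsilon\in\mathcal E}\mathbb E(\epsilon D^H_\epsilon)^6\Big)^{1/3}.$$

For (c), fix $0<y\le1$. The sum of $p_{k,j}$ over the pairs with $2^{k+1}e^{j^3/2}>y/\epsilon$ is at most
$$\sum_{j\ge1}e^{-4j^3}\big(\log_2(1/y)+j^3+C\big)\le\tfrac12\log(1/y)+C.$$
The complements of the events $B_{k,j}$ are increasing in the rewards, and so is $\{D^U=0\}$. The latter has probability at least $3/4$ by (4), since a positive $D^U$ exceeds $2$. We apply Harris's inequality, with $1-p\ge e^{-2p}$ for $p\le1/2$. This gives
$$\mathbb P(\epsilon D_b(\epsilon)\le y)\ge c_0y$$
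for a universal $c_0>0$. The optimal arms have independent tapes, so
$$\mathbb E\big(\epsilon\min_bD_b(\epsilon)\big)^2\le\int_0^12ye^{-c_0K_0y}\,dy+e^{-c_0(K_0-1)}\max_b\mathbb E(\epsilon D_b(\epsilon))^2\le\frac C{K_0}.$$
Finally, $\sigma(\epsilon)(\sigma(\epsilon)-1)\le4\min_bD_b(\epsilon)^2$. ∎

It remains to bound the sets $\Phi_a$. The two claims of Lemma 2 do this in different ways. The limit on the depth of a wake-up bounds the exploration of each arm by a logarithm. The limit on the number of wake-ups is shared by all arms, and it produces the right dependence on $K$ without any arm knowing $K$.

**Theorem 1.** The sweep indices satisfy, on every instance and for every $T\ge1$,
$$R_T\le C\min\Big\{\sqrt{KT},\ \sum_{a:\Delta_a>0}\frac{\log 2T}{\Delta_a}\Big\}.$$
Moreover, every suboptimal arm satisfies
$$\limsup_{T\to\infty}\frac{\mathbb E N_a(T)}{\log T}\le\frac1{\mathcal K_{\inf}(\nu_a,\mu^*)}.$$

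*Proof.* **1. Asymptotic optimality.** Fix a suboptimal arm $a$ and $0<\kappa<\mathcal K_{\inf}(\nu_a,\mu^*)$. We choose $v\in[0,\mu^*)$ and a rational $\lambda\in[0,1)$ such that the bounded variables
$$Y_s=\log\Big(1-\lambda+\lambda\frac{1-X_s}{1-v}\Big),\qquad X_s\sim\nu_a,$$
have mean above $\kappa$.

Such a choice exists. If $\mu^*<1$, the inequality $\log(1-\lambda+\lambda y)\ge\log\lambda+\log y$ shows that excluding $\lambda=1$ does not change the supremum in (3). The mean of $Y_s$ is continuous in $(\lambda,v)\in[0,1)^2$, so we may perturb both parameters. If $\mu^*=1$, take $\lambda=1/2$ and $v$ close to $1$.

Let $G$ be the last $i$ for which $\lambda\notin\Lambda_i$ or $\sum_{s\le m_i}Y_s\le\kappa i^2+7\log i$. Hoeffding's inequality gives $\mathbb EG^2<\infty$.

Apply Lemma 3 with $\epsilon=(\mu^*-v)/2$. If $i>\max\{G,J,\sqrt{J^3/\kappa}\}$, then $W_i(v)>J^3+7\log i$, and so $V_a(i,J)\le v<\mu^*-\epsilon$. By Lemma 2, step $(i,J)$ cannot begin with a wake-up within $T$ rounds. Thus $i\notin\Phi_a$.

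By (2), $w_a\le K\sigma(\epsilon)$. Lemma 3(b) and (1) now give
$$\sqrt{N_a(T)}\le S_a+1\le\sqrt{J^3/\kappa}+J+1+G+(3+2\sqrt K)\,\sigma(\epsilon).$$
The last two terms are square integrable and do not depend on $T$. Since $J^3/\log T\to1$, we obtain $\limsup_T\mathbb EN_a(T)/\log T\le1/\kappa$. Now let $\kappa$ increase to $\mathcal K_{\inf}(\nu_a,\mu^*)$.

**2. A finite-time decomposition.** For each suboptimal arm, let $\epsilon_a$ be the power of two in $(\Delta_a/4,\Delta_a/2]$, and put $\sigma_a=\sigma(\epsilon_a)$. Arms with the same $\epsilon_a$ form a *class*. Lemma 3 with $\epsilon=\epsilon_a$ and (1) give
$$\Delta_aN_a(T)\le C\big(\Delta_a|\Phi_a|^2+\Delta_a\sigma_a^2+\Delta_a\sigma_aw_a\big).\tag{6}$$
By Lemma 4(a), the middle term has expectation at most $C/\Delta_a$.

Let $G_a$ be the last $i\ge2$ at which arm $a$ has $\hat\mu_i>\mu_a+\Delta_a/4$, or $1$ if there is none. By the maximal inequality, some $i\in[2^k,2^{k+1})$ has this property with probability at most $\exp(-4^k\Delta_a^2/128)$. Thus $\mathbb EG_a^2\le C/\Delta_a^2$.

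If $i>G_a$ and $24j^{3/2}<i\Delta_a$, then $j\le i$ and $V_a(i,j)<\mu_a+\Delta_a/2\le\mu^*-\epsilon_a$. Hence
$$i\in\Phi_a,\quad i>G_a,\quad 24j^{3/2}<i\Delta_a\quad\Longrightarrow\quad\text{step }(i,j)\text{ begins with a wake-up.}\tag{7}$$

**3. The minimax bound.** Put $\gamma=\sqrt{K/T}$, so that $\gamma T=K/\gamma=\sqrt{KT}$. Arms with $\Delta_a\le\gamma$ contribute at most $\gamma T$. We sum (6) over the other arms.

The middle terms contribute at most $CK/\gamma$. By (2), the numbers $w_a$ in class $\epsilon$ sum to at most $K\sigma(\epsilon)$. The last terms therefore contribute at most
$$\sum_{\epsilon>\gamma/4}4\epsilon K\,\mathbb E\sigma(\epsilon)^2\le CK/\gamma,$$
where $\epsilon$ ranges over powers of two.

For the first terms, use $|\Phi_a|^2\le2\sum_{i\in\Phi_a}i$. Call $i\in\Phi_a$ *late* if
$$i>G_a+24/\Delta_a+(\gamma\Delta_a)^{-1/2}.$$
For each arm, the sum of $i\Delta_a$ over the sweeps that are not late has expectation at most $C/\gamma$.

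To a late sweep assign the largest $j\ge1$ with $24j^{3/2}<i\Delta_a$. Then $i\Delta_a\le24(j+1)^{3/2}\le68j^{3/2}$. By (7), step $(i,j)$ begins with a wake-up. Since $i^2\gamma\Delta_a>1$, its depth is at least
$$\frac{e^{j^3/2}}{68\gamma j^{3/2}}.$$
By Lemma 2, at most $68\gamma Tj^{3/2}e^{-j^3/2}$ late sweeps, over all arms together, are assigned a given $j$. The sum of $i\Delta_a$ over all late sweeps is thus at most
$$68^2\gamma T\sum_{j\ge1}j^3e^{-j^3/2}\le C\gamma T.$$
Altogether, $R_T\le C\sqrt{KT}$.

**4. The sub-UCB bound.** Put $L=\log2T$, so that $J\le CL^{1/3}$. We may assume that some arm is suboptimal. Arms with $\Delta_a<1/T$ contribute at most $1$ in total, which the claimed bound absorbs. We sum (6) over the other suboptimal arms. They fall into at most $CL$ classes.

Taking $j=J$ in (7) and using Lemma 2 gives $|\Phi_a|\le G_a+24J^{3/2}/\Delta_a$. So the first two terms of (6) have expectation at most $CL/\Delta_a$.

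For the last term, write $w_a=w_a'+w_a''$, where $w_a'$ counts the wake-ups of optimal arms. By (2), the numbers $w_a'$ in class $\epsilon$ sum to at most $K_0(\sigma(\epsilon)-1)$. By Lemma 4(c), each nonempty class contributes at most $C/\epsilon$ to $\mathbb E\sum_a\Delta_a\sigma_aw_a'$. The total is at most $C\sum_{a:\Delta_a>0}1/\Delta_a$.

By Lemma 2, an arm $b$ is woken at most $JS_b$ times, and each wake-up is charged to at most one arm. Let $Z=\max_a\Delta_a\sigma_a$, over the arms being summed. Lemma 4(b) gives $\mathbb EZ^2\le CL^{1/3}$. By Cauchy–Schwarz, (1) and the inequality of arithmetic and geometric means,
$$\mathbb E\sum_a\Delta_a\sigma_aw_a''\le J\sum_{b:\Delta_b>0}\mathbb E[ZS_b]\le C\sum_{b:\Delta_b>0}\sqrt{L\,\mathbb EN_b(T)}\le\eta R_T+\frac C\eta\sum_{b:\Delta_b>0}\frac L{\Delta_b}$$
for every $\eta>0$. Choose $\eta$ small relative to the constant in (6). Then $R_T\le\frac12R_T+C\sum_{a:\Delta_a>0}L/\Delta_a$, which proves the bound. ∎

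**Remark 1 (Why alternation escapes the embedding).** The impossibility proof of Gore and Kalyanakrishnan deletes the pulls of the best arm and observes that the remaining pulls form a valid run on the other arms. Here the deletion changes the parity of the remaining rounds, and so it changes which index is compared in them.

## 4 Tuned Asynchronous Local Algorithms

A single frozen index can be minimax optimal if it is given $K$ and $T$, as MOSS shows. We now prove that these parameters do not recover the guarantees of Theorem 1.

**Theorem 2.** Fix $A>0$, let $K$ be sufficiently large in terms of $A$, and let $T=K^3$. Consider an algorithm in $\mathcal L_{\rm Async}$ that breaks ties by a fixed order of the labels $1,\dots,K$. Its index may be randomised and may depend on $K$ and $T$. If
$$R_T\le A\sum_{a:\Delta_a>0}\frac{\log2T}{\Delta_a}$$
on every $K$-armed Bernoulli instance, then some such instance has $R_T\ge\frac1{40}\sqrt{KT\log K}$.

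*Proof.* Presample each arm's randomness along with its rewards. Let $M_a(k)$ be the index of arm $a$ after $k$ pulls, which depends only on that arm's tapes. We include the tie-breaking order in all comparisons, so that comparisons between different arms are strict.

Suppose that every Bernoulli instance has regret below $\rho=\frac1{40}\sqrt{KT\log K}$. Put
$$\Delta=\frac{8\rho}T=\frac{\sqrt{\log K}}{5K},\qquad n=\lceil T/2\rceil,\qquad m=\Big\lfloor\frac T{2(K-1)}\Big\rfloor\le K^2.$$

Let $\nu$ give arm $1$ mean $1/2$ and every other arm mean $1/2-\Delta$. Then $\mathbb E[T-N_1(T)]\le T/8$, so some arm $b\ne1$ has $\mathbb EN_b(T)\le T/(8(K-1))$. By Markov's inequality, $N_1(T)\ge n$ and $N_b(T)\le m$ hold together with probability at least $1/2$. In that case each of the first $n$ indices of arm $1$ has beaten one of $M_b(0),\dots,M_b(m)$. Hence the event
$$E=\Big\{\min_{k<n}M_1(k)>\min_{k\le m}M_b(k)\Big\}$$
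has $\mathbb P_\nu(E)\ge1/2$.

Let $\nu'$ give arm $1$ mean $1/2$, arm $b$ mean $1/2+\Delta$, and all other arms mean $0$. Among the variables that determine $E$, only the first $m$ rewards of $b$ change law. Their divergence is
$$2m\Delta\log\frac{1+2\Delta}{1-2\Delta}\le9m\Delta^2\le\frac9{25}\log K.$$
By data processing, this divergence is at least $\mathbb P_\nu(E)\log(1/\mathbb P_{\nu'}(E))-\log2$. Thus $\mathbb P_{\nu'}(E)\ge\frac14K^{-18/25}$.

On $E$, arm $b$ cannot receive pull $m+1$ before arm $1$ has $n$ pulls, whatever the other arms do. So $N_b(T)\le\max\{m,T-n\}\le T/2$ on $E$. It follows that
$$R_T(\nu')\ge\frac{\Delta T}2\cdot\frac14K^{-18/25}\ge\frac{K^{32/25}}{40}.$$
The hypothesis gives $R_T(\nu')\le A(1/\Delta+2K)\log2T\le7AK\log(2K^3)$. For large $K$ the two bounds contradict each other. ∎

## 5 Limitations and Future Work

The constants in Theorem 1 are large, and we make no claim about practical performance. The proof needs exact alternation, since Lemma 1 fails if the aggregator loses track of the parity. It would be interesting to know whether a fair coin can choose between the two indices instead. Our bit is shared and predictable, so we do not address the question of Gore and Kalyanakrishnan about one private random bit per arm. Theorem 2 assumes a fixed tie-breaking order, whereas their impossibility theorem allows any deterministic rule.

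## 6 Concluding Remarks

With one frozen local index per arm, polylogarithmic regret is impossible. With two such indices read in alternation, the regret can be asymptotically optimal, minimax optimal and sub-UCB at once. No arm needs the time, the number of arms, a random bit, or any notice of a round in which it is not pulled. The only global information used is the parity of the round, and only the aggregator holds it.
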